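\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\P}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\trel}{\tau_{\mathrm{rel}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\title{Sharp Mixing Times of Metropolis-Hastings\\
with Unimodal Targets in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Metropolis-Hastings algorithm is expected to converge quickly when its
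target has a single mode. Johndrow and Smith proved a polynomial bound of this
kind on the real line, for targets that are almost flat within a step of the
mode. We find the exact order of the worst case, in every dimension and for peaks
of arbitrarily small width. If the target is supported in a ball of radius $L$,
the step size is $\eps$, and the peak has width $r\le\eps$, then the mixing time
from the worst starting point is at most of order $\psi_d(L/\eps)+(L/r)^d$. Here
$\psi_d(u)$ is $u^2$ for $d=1$, $u^2\log(2u)$ for $d=2$, and $u^d$ for $d\ge3$. A
two-level density attains the bound. The proof bounds the time spent in each cell
of a grid by a local Poincar\'e constant, and sums these constants using the
geometry of nested convex sets.
\end{abstract}

\noindent\textbf{Keywords:} Metropolis-Hastings, mixing time, spectral gap,
quasi-concave density. \textbf{MSC:} 60J05.

\section{Introduction}

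The Metropolis-Hastings algorithm \cite{metropolis,hastings} is often run on a
target about which little is known, with a step size that has not been tuned to
it. If the target has only one mode, there is no valley to cross, and one expects
the chain to be no slower than a random walk searching blindly for the peak. The
purpose of this paper is to prove a precise form of this statement
(Theorem~\ref{thm:main}) and to show that it cannot be improved
(Theorem~\ref{thm:lower}).

Our starting point is Theorem~3.1 of Johndrow and Smith \cite{JS}. They consider a
unimodal density $p_\Theta$ on an interval $\Theta\subset[m-L,m+L]$ that is nearly
constant within $2\eps$ of its mode $m$. The proposal density is symmetric and
unimodal, has exponential tails, and is at least $\delta_1$ on $[-\eps,\eps]$.
They bound the mixing time by
\begin{equation}\label{eq:JS}
C\,\delta_1^{-1}\eps^{-3}L^4\,p_\Theta(m).
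\end{equation}
For a fixed proposal this is of order between $L^3$ and $L^4$. In the same setting
we obtain $C\delta_1^{-1}\eps^{-3}L^2$, which is optimal. We also remove the
restriction to one dimension, the requirement that the peak be as wide as a step,
and the conditions on the shape and tails of the proposal.

Unimodality puts no limit on how steep or how small the density can be. The usual
passage from a spectral gap to a mixing time, which costs the logarithm of the
density at the starting point, therefore gives no uniform bound. In dimension two
and higher there is a second obstacle: the chain may sit at a sharp corner of a
level set, where almost every proposal is rejected. We deal with the first problem
by bounding separately the time spent in each cell of a grid, in a way that does
not involve the height of the density on that cell. We deal with the second by
showing that a nested family of convex sets cannot have sharp corners in too many
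cells.

\subsection{Related Work}

The closest result after \cite{JS} that we know of is Theorem~4.2 of Anderson,
Duanmu, Smith and Yang \cite{ADSY}. For a uniform proposal and a fixed $C^1$
density on $[0,1]$ that is comparable to a unimodal density, and to a constant
between two quantiles, they show that large sets are hit in time $O(\eps^{-2})$
once $\eps$ is below a threshold depending on the target. Our bound is
non-asymptotic, needs no smoothness, and holds in $\R^d$. Quantitative bounds
under log-concavity or an assumed isoperimetric inequality appear in
\cite{JY,ALPW,LT,power}. Unimodality is much weaker than these hypotheses:
unimodal densities can have isoperimetric constants that are exponentially small
in the dimension \cite{CDV}.

We borrow several ideas. Linear paths for chains on $\R^d$ come from \cite{yuen}
and were used in \cite{JS}. The decomposition of a Metropolis Dirichlet form over
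level sets appears in \cite{PRSW}, and a similar decomposition gives Poincar\'e
inequalities for radially decreasing weights in \cite{DK}. Sums of reciprocal
volumes of balls are a standard way to estimate hitting times on graphs; see
\cite{SW}. The relation between mixing and hitting large sets is developed in
\cite{oliveira,PS,ADS}, and our Lemma~\ref{lem:hit} follows the maximal function
argument of \cite{BHP}. The drift argument in Lemma~\ref{lem:drift} is that of
\cite{BBCG,TM}. The extremal target is a version of the ``witch's hat''
\cite{matthews}.

\section{Notation and Standing Assumptions}

Let $\P$ be a Markov kernel on a set $\Omega$, reversible with respect to a
probability measure $\mu$. Its relaxation time and mixing time are
\[
\trel(\P)=\big(1-\|\P\|_{L^2_0(\mu)}\big)^{-1},\qquad
\tau(\P)=\min\Big\{t:\sup_{x\in\Omega}\|\P^t(x,\cdot)-\mu\|_{\mathrm{TV}}<1/4\Big\},
\]
where $L^2_0(\mu)$ is the space of square-integrable functions with mean zero. Its
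Dirichlet form is
\[
\cE(f)=\langle f,(I-\P)f\rangle_\mu=\frac12\iint(f(x)-f(y))^2\,\mu(dx)\P(x,dy).
\]
We write $H_F=\min\{k\ge0:X_k\in F\}$ for the hitting time of $F$ by the chain
$(X_k)$. The closed Euclidean ball is $B_r(x)$, and $B_r=B_r(0)$. Lebesgue measure
is $|\cdot|$, and $f_S=|S|^{-1}\int_Sf$. All sets and functions are Borel.

\begin{definition}
A function $w$ on a convex set $\Theta\subset\R^d$ is \emph{unimodal} if
$\{x\in\Theta:w(x)\ge t\}$ is convex for every $t$.
\end{definition}

This includes every function whose restrictions to lines are unimodal, which is
the definition in \cite{JS}. We fix a step size $\eps>0$ and make one assumption
on the algorithm.

\begin{assumption}\label{ass}
The kernel $\P$ is a Metropolis-Hastings kernel whose target $\mu$ has Lebesgue
density $p$ on $\R^d$. Its proposal density satisfies $q(x,y)=q(y,x)$ and, for some
$\delta>0$,
\[
q(x,y)\ge\delta\,\eps^{-d}\qquad\text{whenever }\|x-y\|\le\eps .
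\]
\end{assumption}

The state space is $\{p>0\}$. A proposal from $x$ to $y$ is accepted with
probability $1\wedge p(y)/p(x)$, so
\begin{equation}\label{eq:form}
\cE(f)=\frac12\iint(f(x)-f(y))^2\,q(x,y)\,\big(p(x)\wedge p(y)\big)\,dx\,dy .
\end{equation}

\section{Main Result}

When $\mu(\Theta)>0$, let $\mu_\Theta$ be the measure with density
$p_\Theta=p\1_\Theta/\mu(\Theta)$, and let $\P_\Theta$ be the Metropolis-Hastings
kernel with the same proposal and target $\mu_\Theta$. For $u\ge1$ put
\[
\psi_1(u)=u^2,\qquad\psi_2(u)=u^2\log(2u),\qquad\psi_d(u)=u^d\quad(d\ge3).
\]

\begin{theorem}\label{thm:main}
Let $\P$ satisfy Assumption~\ref{ass}, and let $0<r\le\eps\le L$ and $\kappa\ge1$.
Suppose that
\begin{enumerate}
\item $\Theta$ is convex and $B_r(m)\subset\Theta\subset B_L(m)$ for some
$m\in\R^d$;
\item $w\le p_\Theta\le\kappa w$ on $\Theta$ for some unimodal
$w:\Theta\to(0,\infty)$ that equals its maximum on $B_r(m)$.
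\end{enumerate}
Set $T=\psi_d(L/\eps)+(L/r)^d$. There is a constant $C=C(d,\kappa)$ such that
\begin{equation}\label{eq:main}
\tau(\P_\Theta)\le C\delta^{-1}T,\qquad\trel(\P_\Theta)\le C\delta^{-1}T .
\end{equation}
Suppose also that there are a finite function $V\ge0$ and constants
$\gamma\in(0,1)$, $b>0$ with
\begin{equation}\label{eq:drift}
\P V\le\gamma V+b,\qquad\Theta\supset\{V\le3b/(1-\gamma)\}.
\end{equation}
Then
\begin{equation}\label{eq:main2}
\trel(\P)\le\frac2{1-\gamma}+C\delta^{-1}T .
\end{equation}
\end{theorem}

If $p$ is itself positive and unimodal on $\Theta$ and
$\inf_{B_r(m)}p\ge\kappa^{-1}\sup_\Theta p$, the second hypothesis holds with
$w=p_\Theta\wedge\inf_{B_r(m)}p_\Theta$. Thus $r$ measures the width of the peak.
The hypothesis also allows local modes of bounded relative height.

In the setting of \cite{JS}, with $\Theta$ of length at least $\eps$, we can take
$\delta=\delta_1\eps$, $\kappa=16/15$ and $r=\eps/2$, after moving $m$ and doubling
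$L$ if necessary. This gives $\tau(\P_\Theta)\le C\delta_1^{-1}\eps^{-3}L^2$ with an
absolute constant, which removes the factor $L^2p_\Theta(m)\ge L/2$ from
\eqref{eq:JS}. For the unrestricted chain, \cite{JS} requires $\Theta$ to contain a
sublevel set of $V$ whose level grows with $L$, and uses a lemma whose constant
depends on the drift parameters. The level in \eqref{eq:drift} does not depend on
$L$, and the drift enters \eqref{eq:main2} only through an additive term.

The bounds \eqref{eq:main} have the right order in $L$, $\eps$ and $r$
simultaneously, for every proposal whose steps are of size $\eps$ in mean square.

\begin{theorem}\label{thm:lower}
Let $0<r\le\eps\le L/8$, and let $\mu$ be the equal mixture of the uniform
distributions on $B_r$ and $B_L$. This target satisfies hypotheses 1 and 2 above
with $\Theta=B_L$ and $\kappa=1$. If $q$ is symmetric and
$\int\|x-y\|^2q(x,y)\,dy\le c_0\eps^2$ for all $x$, then
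\[
2\tau(\P)\ge\trel(\P)\ge c\,T,\qquad c=c(d,c_0)>0 .
\]
\end{theorem}

We do not optimize the dependence of the constants on $d$. A peak wider than
$\eps$ is covered by taking $r=\eps$, and we make no attempt to gain from the extra
width.

\section{Proofs}

Sections~\ref{sec:drift} and \ref{sec:hit} do not use unimodality. They reduce the
theorem to Poincar\'e inequalities on the cells of a partition.
Section~\ref{sec:convex} contains two lemmas about convex sets, and
Section~\ref{sec:unimodal} applies them to the level sets of $w$. We write
$A\lesssim B$ if $A\le CB$ with $C$ depending only on $d$ and $\kappa$, and
$A\asymp B$ if $A\lesssim B\lesssim A$.

\subsection{Relaxation: From a Sublevel Set to the Whole Space}\label{sec:drift}

The first lemma controls the negative part of the spectrum, so that we need not
make the chain lazy. It also extends a spectral gap from $\Theta$ to $\R^d$.

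\begin{lemma}\label{lem:drift}
Under Assumption~\ref{ass}, the spectrum of $\P$ lies in $[-1+\delta d^{-d/2},1]$.
If \eqref{eq:drift} also holds, then
\[
\trel(\P)\le\frac{d^{d/2}}{\delta}\vee\Big(\frac2{1-\gamma}+3\trel(\P_\Theta)\Big).
\]
\end{lemma}

\begin{proof}
Partition $\R^d$ into cubes $A$ of diameter $\eps$. For $g\in L^2(dx)$ we have
$\frac12\iint_{A\times A}(g(x)+g(y))^2\ge|A|\int_Ag^2$, and $|A|=\eps^dd^{-d/2}$.
Hence
\[
\frac12\iint(g(x)-g(y))^2q=2\int g^2-\frac12\iint(g(x)+g(y))^2q
\le(2-\delta d^{-d/2})\int g^2 .
\]
Apply this to $g=f\1_{\{p>t\}}$ and integrate over $t>0$. By \eqref{eq:form},
$\cE(f)\le(2-\delta d^{-d/2})\int f^2d\mu$, which is the first claim.

Now let $W=V+b/(1-\gamma)$, so that $\P W\le\gamma W+2b$. Then $1-\P W/W$ is at
least $-(1-\gamma)$ on $\Theta$ and at least $(1-\gamma)/2$ off $\Theta$.
Reversibility and the inequality
$2g(x)g(y)\le g(x)^2W(y)/W(x)+g(y)^2W(x)/W(y)$ give
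$\cE(g)\ge\int g^2(1-\P W/W)\,d\mu$. Therefore
\[
\int g^2d\mu\le\frac2{1-\gamma}\cE(g)+3\int_\Theta g^2d\mu .
\]
Take $g=f-\mu_\Theta(f)$. By \eqref{eq:form}, the Dirichlet form of $\P_\Theta$ is at
most $\cE/\mu(\Theta)$, so $\int_\Theta g^2d\mu\le\trel(\P_\Theta)\cE(f)$. Since
$\Var_\mu f\le\int g^2d\mu$, this bounds the top of the spectrum on $L^2_0(\mu)$.
\end{proof}

\subsection{Mixing: From Small Sets to Large Sets}\label{sec:hit}

In this section $\P$ is any $\mu$-reversible kernel. For a finite chain, the
expected number of visits to a state before hitting $F$ is at most the mass of the
state times its effective resistance to $F$. The next lemma is a substitute for
this fact in which the state is replaced by a small set. It needs no lower bound
on the mass of that set.

\begin{lemma}\label{lem:small}
Let $A$ and $F$ be sets. Suppose that $\P(x,\cdot)\ge\ell\nu$ for all $x\in A$, where
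$\ell>0$ and $\nu\ll\mu$ is a probability measure. Suppose also that
$\int_Af^2d\mu\le\Lambda\cE(f)$ for all bounded $f$ vanishing on $F$. Then for every
$x$,
\[
\E_x\sum_{k<H_F}\1_A(X_k)\le2(\ell^{-1}+\Lambda).
\]
\end{lemma}

\begin{proof}
Fix $\beta\in(0,1)$ and let $h(x)=\E_x\sum_{k<H_F}\beta^k\1_A(X_k)$. This function is
bounded and nonnegative, vanishes on $F$, and satisfies $h\le\1_A+\P h$. By the
strong Markov property at $H_A$, its supremum $M$ equals $\sup_Ah$. On $A$ we have
$h\le1+\ell\nu(h)+(1-\ell)M$, so
\[
M\le\ell^{-1}+\nu(h).
\]
If $\mu(A)=0$, then $\mu(h)=0$ by stationarity, and so $\nu(h)=0$. Otherwise let
$\bar h=\mu(A)^{-1}\int_Ah\,d\mu$. Then
\[
\cE(h)=\langle h,h-\P h\rangle_\mu\le\mu(A)\bar h,\qquad
\mu(A)\bar h^2\le\Lambda\cE(h).
\]
It follows that $\bar h\le\Lambda$ and $\cE(h)\le\mu(A)\Lambda$. The minorization and
Jensen's inequality give $\cE(h)\ge\frac\ell2\mu(A)(\bar h-\nu(h))^2$. Thus in both
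cases $\nu(h)\le\Lambda+\sqrt{2\Lambda/\ell}$, and $M\le2(\ell^{-1}+\Lambda)$. Let
$\beta\uparrow1$.
\end{proof}

\begin{lemma}\label{lem:hit}
Suppose that $\trel(\P)<\infty$ and that $\E_xH_F\le H$ for all $x$ and all $F$ with
$\mu(F)\ge1/2$. Then $\tau(\P)\le\lceil16H\rceil+\lceil512\,\trel(\P)\rceil$.
\end{lemma}

\begin{proof}
Fix a set $A$. Let $f=\1_A-\mu(A)$, $f_k=\P^kf$, $\lambda=1-1/\trel$ and
$n=\lceil512\trel\rceil$. We have $\|f_k\|_2\le\lambda^k$, so $f_k\to0$ almost
everywhere. By the spectral theorem,
$\|f_k-f_{k+2}\|_2\le\sup_{|u|\le1}|u|^k(1-u^2)\le2/k$. Telescoping and the
Cauchy-Schwarz inequality give
\[
\int\sup_{k\ge n}f_k^2\,d\mu\le\sum_{k\ge n}\int|f_k^2-f_{k+2}^2|\,d\mu
\le\sum_{k\ge n}\frac{4\lambda^k}k\le\frac{4\trel}n\le\frac1{128}.
\]
Hence $F=\{\sup_{k\ge n}|f_k|\le1/8\}$ has $\mu(F)\ge1/2$. With $t=\lceil16H\rceil$,
the strong Markov property at $H_F$ gives
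$|f_{n+t}(x)|\le\mathbf P_x[H_F>t]+1/8\le3/16$ for every $x$. The time $n+t$ does not
depend on $A$.
\end{proof}

\subsection{Paths and Corners in Convex Sets}\label{sec:convex}

From now on $s$, $s'$, $\Delta$ and $D$ take values in $\{1,2,4,\dots\}$, and sums over
them are restricted to these values. A \emph{cell} is a member of a fixed partition
of $\R^d$ into half-open cubes of diameter $1$.

Let $K$ be a bounded convex set with $|K|>0$. Let $\Delta$ be the least of
$1,2,4,\dots$ with $\Delta\ge\diam K$, and put $v_\sigma(x)=|K\cap B_\sigma(x)|$ for
$x\in K$. We use four elementary facts.
\begin{itemize}
\item[(F1)] $v_s(x)\ge(s/\sigma)^dv_\sigma(x)$ for real $\sigma\ge s$. This follows by
contracting towards $x$.
\item[(F2)] If a convex set $U$ meets $n$ cells and contains a set $J$ of diameter at
most $2$, then $|U|\gtrsim n|J|$. Indeed, $U$ contains $\gtrsim n$ points $y_j$ at
mutual distances greater than $2$, and the sets $(y_j+J)/2$ are disjoint subsets of
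$U$.
\item[(F3)] $v_s(x)\gtrsim s\,v_1(x)$ for $s\le\Delta$. Indeed, for $s\ge2$ the set
$K\cap B_s(x)$ contains a segment of length $s/4$, and (F2) applies.
\item[(F4)] If $d=2$, a bounded convex set $U$ meets $\lesssim|U|+\diam U+1$ cells.
Indeed, these cells lie in $U+B_1$, whose area is given by Steiner's formula.
\end{itemize}
Define
\[
R_K(x)=\sum_{s\le\Delta}\frac{s^2}{v_s(x)},\qquad
\rho_K(x)=\begin{cases}v_1(x)R_K(x)+\Delta^d/|K|,&d\le2,\\R_K(x),&d\ge3.\end{cases}
\]
In every dimension $\rho_K(x)\ge1/v_1(x)$, by (F1). For bounded $f$ let
\[
\cD_K(f)=\iint_{K\times K}(f(x)-f(y))^2\,\1_{\|x-y\|\le2}\,dx\,dy .
\]
The next lemma compares the values of $f$ near two points of $K$. It uses linear
paths, with an independent perturbation added at each step.

\begin{lemma}\label{lem:path}
Let $x,z\in K$ and $S\subset K\cap B_1(z)$ with $|S|>0$. For bounded $f$,
\[
\int_{K\cap B_1(x)}(f-f_S)^2\lesssim\Gamma_K(x;z,S)\,\cD_K(f),
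\]
where
\[
\Gamma_K(x;z,S)=\rho_K(x)+\frac{v_1(x)}{v_1(z)}\Big(\rho_K(z)+\frac1{|S|}\Big).
\]
\end{lemma}

\begin{proof}
Write $\cD=\cD_K(f)$. It suffices to find a number $a$, independent of $x$, with
\begin{equation}\label{eq:centre}
\int_{K\cap B_1(x)}(f-a)^2\lesssim\rho_K(x)\cD\qquad(x\in K).
\end{equation}
Indeed, Jensen's inequality gives $\int_{K\cap B_1(z)}(f-f_S)^2\le\cD/|S|$. Together
with \eqref{eq:centre} at $z$, this yields
$v_1(z)(a-f_S)^2\lesssim(\rho_K(z)+1/|S|)\cD$. The lemma then follows from
\eqref{eq:centre} at $x$.

Fix $x$, and write $U_s=K\cap B_s(x)$ and $v_s=|U_s|$. Among the intersections of
$U_s$ with balls of radius $1$, let $J_s$ be one of largest volume. We take $J_1=U_1$.
Since $U_\Delta=K$, we can take $J_\Delta$ independent of $x$. The volumes $|J_s|$ are
nondecreasing in $s$. Let
\[
a_s=\E f\big((X+Y)/2\big),
\]
where $X$ and $Y$ are independent and uniform on $J_s$ and $U_s$ respectively. We
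prove \eqref{eq:centre} with $a=a_\Delta$. For $s=1$, the point $(X+Y)/2$ lies in $U_1$
and has density at most $2^d/v_1$, so
\begin{equation}\label{eq:first}
\int_{U_1}(f-a_1)^2\le2^d\cD/v_1\lesssim\rho_K(x)\cD .
\end{equation}

To compare $a_s$ with $a_{2s}$ for $s<\Delta$, let $n=3s$. Take independent uniform
points $Y\in U_s$, $Y'\in U_{2s}$, $X_0,\dots,X_n\in J_s$ and
$X'_0,\dots,X'_n\in J_{2s}$, and set
\[
Z_k=\Big(1-\frac kn\Big)\frac{X_k+Y}2+\frac kn\cdot\frac{X'_k+Y'}2\in K .
\]
Then $\E f(Z_0)=a_s$ and $\E f(Z_n)=a_{2s}$. Moreover,
\[
2(Z_{k+1}-Z_k)=\Big(1-\frac{k+1}n\Big)(X_{k+1}-X_k)+\frac{k+1}n(X'_{k+1}-X'_k)
+\frac{X'_k-X_k+Y'-Y}n
\]
has norm at most $2+6s/n=4$, so $\|Z_{k+1}-Z_k\|\le2$.

One of $Y,Y'$ has coefficient at least $1/4$ in $Z_k$, so $Z_k$ has density at most
$4^d/v_s$. In the same way, the conditional density of $Z_{k+1}$ given
$(X_k,X'_k,Y,Y')$ is at most $4^d/|J_s|$. Put
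$e(u)=\int_{K\cap B_2(u)}(f(u)-f(y))^2dy$, so that $\int_Ke=\cD$. The conditional
Cauchy-Schwarz inequality gives
$\E|f(Z_{k+1})-f(Z_k)|\le2^d|J_s|^{-1/2}\,\E\sqrt{e(Z_k)}$. Summing over $k$,
\[
|a_{2s}-a_s|\lesssim\omega_s\int_Kg_s\sqrt e,\qquad\omega_s=s|J_s|^{-1/2},
\]
where $g_s\le4^d/v_s$ is the average of the densities of $Z_0,\dots,Z_{n-1}$. Sum over
$s$, apply Cauchy-Schwarz, and use $\int g_sg_{s'}\le4^d/v_s$. This gives
\[
(a_1-a_\Delta)^2\lesssim\cD\int\Big(\sum_{s<\Delta}\omega_sg_s\Big)^2\lesssim\cD\,\Sigma,
\qquad\Sigma=\sum_{s'\le s\le\Delta}\frac{\omega_{s'}\omega_s}{v_s}.
\]
By \eqref{eq:first}, it remains to show that $v_1\Sigma\lesssim\rho_K(x)$.

Since $|J_s|\ge v_1$, we have $v_1\Sigma\lesssim R_K(x)$. This settles $d\ge3$. It also
settles $d=1$, because there either $\Delta=1$ and $R_K(x)=1/|K|$, or $v_1\ge1/2$.

Let $d=2$ and put $\lambda_s=1\wedge(v_s/s)$. By (F4), $U_s$ meets $\lesssim v_s+s$
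cells, so $|J_s|\gtrsim\lambda_s$. By (F1), $\lambda_s\le(s/s')\lambda_{s'}$ for
$s'\le s$. Hence $\omega_{s'}\lesssim\sqrt{ss'/\lambda_s}$, and
\[
\Sigma\lesssim\sum_{s\le\Delta}\frac{s^2}{v_s\lambda_s}
\le R_K(x)+\sum_{s\le\Delta}\frac s{(v_s/s)^2}.
\]
With $\theta=|K|/\Delta^2$, (F1) and (F3) give $v_s/s\gtrsim v_1+s\theta$. Splitting
the last sum at $s=v_1/\theta$ shows that it is $\lesssim1/(v_1\theta)$. Therefore
$v_1\Sigma\lesssim v_1R_K(x)+1/\theta=\rho_K(x)$.
\end{proof}

The quantity $R_K(x)$ is large when $x$ is a sharp corner of $K$. We will have to sum
it over the cells with a different set $K$ for each cell. The following lemma does
this when the sets are nested.

\begin{lemma}\label{lem:corner}
Let $K_1\subset\dots\subset K_n\subset B_D$ be convex sets, each of diameter at least
$D/2$ and each containing a ball of radius $r\le1$. Let the points $x_i\in K_i$ lie in
distinct cells. Then
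\[
\sum_{i=1}^n\ \sum_{s\le4D}\frac{s^2}{|K_i\cap B_s(x_i)|}\lesssim r^{1-d}\psi_d(D).
\]
\end{lemma}

\begin{proof}
By John's theorem \cite{john}, $K_i$ contains an open ellipsoid $E_i$ and is contained
in the closure of the dilate of $E_i$ by the factor $d$ about its center. Round the
semi-axes of $E_i$ down to integer powers of two, $u_1\le\dots\le u_d$, and call
$(u_1,\dots,u_d)$ the \emph{type} of $i$. We have $r/(2d)\le u_k\le D$ and
$u_d\ge D/(8d)$.

Fix $s\le4D$ and a type, and let $I$ be the set of indices of that type. Put
$\sigma=s\vee\sqrt D$, and partition $\R^d$ into \emph{blocks}, which are cubes of
diameter $\sigma$. The points $x_i$, $i\in I$, all lie in the largest $K_i$ of this
type, and hence in a box with sides $\lesssim u_k$. So there are
$\lesssim\prod_k(1+u_k)$ of these points, and they occupy
$\lesssim\prod_k(1+u_k/\sigma)$ blocks. For $i\in I$, let $j_i$ be the number of
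$i'\in I$ with $i'\le i$ for which $x_{i'}$ is in the same block as $x_i$. A block with
$N$ points contributes at most $2\sqrt N$ to $\sum_{i\in I}j_i^{-1/2}$. By
Cauchy-Schwarz,
\begin{equation}\label{eq:rank}
\sum_{i\in I}j_i^{-1/2}\lesssim\prod_{k=1}^d\big[(1+u_k)(1+u_k/\sigma)\big]^{1/2}.
\end{equation}

Because the sets are nested, $K_i\cap B_\sigma(x_i)$ meets at least $j_i$ cells. It
also contains the ellipsoid $x_i+\frac\sigma{4D}(E_i-x_i)$. Truncating the semi-axes of
this ellipsoid at $1$ gives a subset of diameter at most $2$ and volume
$\gtrsim\prod_k(1\wedge\sigma u_k/D)$. By (F2) and then (F1),
\[
|K_i\cap B_s(x_i)|\gtrsim j_i\,(s/D)^d\prod_k\big(u_k\wedge(D/\sigma)\big).
\]
By (F1) alone, $|K_i\cap B_s(x_i)|\gtrsim(s/D)^d\prod_ku_k$. Take the geometric mean of
these two bounds and use \eqref{eq:rank}:
\[
\sum_{i\in I}\frac1{|K_i\cap B_s(x_i)|}\lesssim(D/s)^d\prod_{k=1}^d\phi(u_k),\qquad
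\phi(u)^2=\Big(1+\frac1u\Big)\Big(1+\frac u\sigma\Big)\Big(\frac\sigma D+\frac1u\Big).
\]
Our choice of $\sigma$ gives $\sigma/D+1/\sigma\le s/D+2/\sqrt D\le s/D+1/u+u/D$, so
\[
\phi(u)^2\le2\Big(1+\frac1u\Big)\Big(\frac sD+\frac1u+\frac uD\Big).
\]
Thus $\phi(u)\lesssim1/u$ for $u\le1$, and
$\phi(u)\lesssim\sqrt{s/D}+u^{-1/2}+\sqrt{u/D}$ for $1\le u\le D$. The sum of $\phi(u)$
over the powers of two in $[r/(2d),D]$ is therefore
$\lesssim r^{-1}+\sqrt{s/D}\,\log(2D)$. The sum over those in $[D/(8d),D]$ is
$\lesssim1$. Summing over all types,
\[
\sum_{i=1}^n\frac1{|K_i\cap B_s(x_i)|}
\lesssim(D/s)^d\Big(r^{-1}+\sqrt{s/D}\,\log(2D)\Big)^{d-1}.
\]
Multiply by $s^2$ and sum over $s\le4D$. We have
\begin{equation}\label{eq:psi}
\sum_{s\le4D}s^2(D/s)^d\lesssim\psi_d(D),
\end{equation}
which handles the term $r^{1-d}$ and finishes the case $d=1$. The other term is
$\log^{d-1}(2D)\sum_{s\le4D}s^2(D/s)^{(d+1)/2}$. It is $\lesssim D^2\log(2D)$ for $d=2$,
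and $\lesssim D^{(d+1)/2}\log^d(2D)\lesssim D^d$ for $d\ge3$.
\end{proof}

\subsection{Poincar\'e Inequalities for Unimodal Targets}\label{sec:unimodal}

Assume hypotheses 1 and 2 of Theorem~\ref{thm:main}. Translate and rescale so that
$m=0$ and $\eps=2$; this does not change $\delta$. Replace $r$ by $r/2$, so that
$r\le1$. Put
\[
T(u)=\psi_d(u)+(u/r)^d .
\]
Then $T(L)\asymp T$ and $2T(u)\le T(2u)\lesssim T(u)$ for $u\ge1$. In this section and
the next, $\cE$ is the Dirichlet form of $\P_\Theta$.

For $0<t\le t_*=\max w$, the level set $\Theta_t=\{x\in\Theta:w(x)\ge t\}$ is convex and
contains $B_r$. Since $w(x)\wedge w(y)=\int_0^{t_*}\1_{\Theta_t}(x)\1_{\Theta_t}(y)\,dt$,
Assumption~\ref{ass} and \eqref{eq:form} give
\begin{equation}\label{eq:layers}
\int_0^{t_*}\cD_{\Theta_t}(f)\,dt\lesssim\delta^{-1}\cE(f).
\end{equation}

\begin{lemma}\label{lem:anchor}
For every $D$ and every bounded $f$,
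\[
\int_{B_D}(f-f_{B_r})^2\,d\mu_\Theta\lesssim\delta^{-1}T(D)\,\cE(f).
\]
\end{lemma}

\begin{proof}
Let $K=\Theta_t\cap B_D$, and let $N$ consist of one point of $K$ from each cell that
meets $K$. By (F2), $\#N\lesssim|K|/r^d$. The balls $B_1(x)$, $x\in N$, cover $K$ with
bounded overlap, so $\sum_{x\in N}v_1(x)\lesssim|K|$. Hence
\[
\sum_{x\in N}\Gamma_K(x;0,B_r)\lesssim\sum_{x\in N}\rho_K(x)
+\frac{|K|\rho_K(0)}{v_1(0)}+\frac{|K|}{v_1(0)\,r^d}.
\]
By (F1) and \eqref{eq:psi}, $R_K\lesssim\psi_d(D)/|K|$ on $K$. Also
$v_1(0)\gtrsim r^d$ and $v_1(0)\gtrsim|K|/D^d$. So the third term is
$\lesssim(D/r)^d$. Each of the first two is $\lesssim(D/r)^d$ if $d\ge3$, and
$\lesssim\psi_d(D)+(D/r)^d$ if $d\le2$. Lemma~\ref{lem:path} now gives
\[
\int_{\Theta_t\cap B_D}(f-f_{B_r})^2\lesssim T(D)\,\cD_{\Theta_t}(f).
\]
Integrate over $t$, and use $p_\Theta\le\kappa w$ and \eqref{eq:layers}.
\end{proof}

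This lemma is enough for the relaxation time. For the mixing time we need an
inequality on each cell, with constants whose \emph{sum} has order $T(L)$.

Let $A_1,\dots,A_n$ be the nonempty intersections of cells with $\Theta$. Choose
$x_i\in A_i$ with $t_i:=w(x_i)\ge\frac12\sup_{A_i}w$, and number the sets so that
$t_1\ge\dots\ge t_n$. The sets $K_i=\Theta_{t_i}$ increase with $i$, and $K_i$ contains
$x_1,\dots,x_i$. Note that
\begin{equation}\label{eq:cap}
p_\Theta\le2\kappa\,(w\wedge t_i)\qquad\text{on }A_i .
\end{equation}
Let $I_D$ be the set of $i$ for which $D$ is the least of $1,2,4,\dots$ with
$K_i\subset B_D$. If $i\in I_D$, then $D<2L$, $i\lesssim D^d$, and
$A_i\subset B_1(x_i)\subset B_{2D}$.

To each nonempty $I_D$ we attach a point $z_D$ and a set $S_D$. For $D=1$ take $z_1=0$
and $S_1=B_r$. For $D\ge2$, choose $y_D$ with $\|y_D\|>D/2$ in the smallest $K_i$,
$i\in I_D$, and put
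\[
z_D=y_D/2,\qquad S_D=\conv(B_r\cup\{y_D\})\cap B_1(z_D).
\]
In both cases $S_D\subset K_i$ for all $i\in I_D$. For $D\ge2$, $S_D$ contains the
$r/2$-neighborhood of the segment of length $1/2$ running from $z_D$ towards $0$, so
$|S_D|\gtrsim r^{d-1}$. For $i\in I_D$ define
\[
\Gamma_i=\sup\big\{\Gamma_K(x_i;z_D,S_D):K\text{ convex},\ K_i\subset K\subset B_{2D}\big\}.
\]

\begin{lemma}\label{lem:cells}
For $i\in I_D$ and bounded $f$,
\begin{equation}\label{eq:cell}
\int_{A_i}(f-f_{S_D})^2\,d\mu_\Theta\lesssim\delta^{-1}\Gamma_i\,\cE(f).
\end{equation}
Moreover, $\sum_{i\in I_D}\Gamma_i\lesssim T(D)$.
\end{lemma}

\begin{proof}
By \eqref{eq:cap}, the left side of \eqref{eq:cell} is at most
$2\kappa\int_0^{t_i}\int_{A_i\cap\Theta_t}(f-f_{S_D})^2\,dx\,dt$. Apply
Lemma~\ref{lem:path} with $K=\Theta_t\cap B_{2D}$, and then \eqref{eq:layers}. This
proves \eqref{eq:cell}.

For the sum, let $K$ denote any set in the supremum defining $\Gamma_i$, and let $v_s$
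and $\Delta\le4D$ refer to $K$. If $D=1$, then $v_s\asymp|K|\gtrsim r^d$ on $K$, so each
of the boundedly many $\Gamma_i$ is $\lesssim r^{-d}$. Now let $D\ge2$, and drop the
subscript from $y_D$, $z_D$ and $S_D$. We have
\[
R_K(x_i)\le\bar R_i:=\sum_{s\le4D}\frac{s^2}{|K_i\cap B_s(x_i)|},
\]
and the sets $K_i$, $i\in I_D$, satisfy the hypotheses of Lemma~\ref{lem:corner}.

\medskip\noindent\emph{The case $d=1$.} Here $|K|>D/2\ge1$, so $v_s\asymp s$ on $K$ for
$s\le\Delta$. Also $|S|\gtrsim1$. Thus $\Gamma_i\lesssim D$, and the sum is
$\lesssim D^2$.

\medskip\noindent\emph{The case $d\ge3$.} Since $v_1(z)\ge|S|$ and $R_K(z)\ge1/v_1(z)$,
\[
\Gamma_K(x_i;z,S)\le\bar R_i+\frac2{|S|}\sum_{s\le\Delta}s^2\,\frac{v_1(x_i)}{v_s(z)}.
\]
The set $K$ meets at least $i$ cells, so $v_1(x_i)\lesssim1\wedge(|K|/i)$ by (F2). We
also have $v_s(z)\ge|S|\gtrsim r^{d-1}$, and $v_s(z)\gtrsim(s/D)^d|K|$ by (F1). Hence,
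uniformly in $K$,
\[
\frac{v_1(x_i)}{v_s(z)}\lesssim r^{1-d}\wedge\frac{(D/s)^d}i .
\]
Comparison with an integral gives
$\sum_{i\le N}(\alpha\wedge\beta/i)\le2\beta\log(1+\alpha N/\beta)$ for
$\alpha,\beta>0$. So the sum of the right side over $i\lesssim D^d$ is
$\lesssim(D/s)^d\log(2s/r)$. With Lemma~\ref{lem:corner},
\[
\sum_{i\in I_D}\Gamma_i\lesssim r^{1-d}D^d\Big(1+\sum_ss^{2-d}\log(2s/r)\Big)
\lesssim r^{1-d}D^d\log(2/r)\lesssim(D/r)^d .
\]

\medskip\noindent\emph{The case $d=2$.} The preceding argument would lose a logarithm,
so we use the fact that $z$ is the midpoint of a long segment in $K$. We claim that
\begin{equation}\label{eq:mid}
v_s(x)\lesssim v_s(z)\qquad(x\in K,\ s\le4D).
\end{equation}
Let $h$ be the supremum over $K$ of the distance to the line through $0$ and $y$. Then
$v_s(x)\le4s(s\wedge h)$. Take orthonormal coordinates with origin $z$ and this line as
first axis. After a reflection, $K$ contains $[-D/4,D/4]\times\{0\}$ and a point
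$(a,h')$ with $|a|\le3D$ and $h'\ge h/2$. If $|\xi|\le D/8$ and $0\le\lambda\le1/32$,
then
\[
(\xi,\lambda h')=\lambda(a,h')+(1-\lambda)(\xi',0),\qquad
|\xi'|=\frac{|\xi-\lambda a|}{1-\lambda}\le\frac{7D}{31}<\frac D4 .
\]
So $K\supset[-D/8,D/8]\times[0,h/64]$, and $v_s(z)\gtrsim s(s\wedge h)$. This proves
\eqref{eq:mid}.

By \eqref{eq:mid}, $R_K(z)\lesssim R_K(x_i)$ and $v_1(x_i)\lesssim v_1(z)$. Therefore
\[
\Gamma_K(x_i;z,S)\lesssim v_1(x_i)R_K(x_i)+\frac{D^2}{|K_i|}+\frac1r .
\]
Consider first the indices with $|K_i|\le D$. For these, (F4) gives $i\lesssim D$. We
have $v_1(x_i)R_K(x_i)\lesssim D$ by (F3), and
$|K_i|\ge|\conv(B_r\cup\{y\})|\gtrsim rD$. So $\Gamma_i\lesssim D/r$, and these indices
contribute $\lesssim D^2/r$ in total.

For the remaining indices we use $\Gamma_i\lesssim\bar R_i+1/r$, where the term $s=4D$
of $\bar R_i$ absorbs $D^2/|K_i|$. Since $|K_i|>D$ and $K_i\subset B_D$, the smaller
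semi-axis of the John ellipse of $K_i$ is at least $1/(4\pi)$. Lemma~\ref{lem:corner}
therefore applies to this subfamily with radius $1/20$ in place of $r$. These indices
contribute $\lesssim\psi_2(D)+D^2/r\le T(D)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Lemma~\ref{lem:anchor} with $L\le D<2L$ gives
\begin{equation}\label{eq:global}
\Var_{\mu_\Theta}f\le\int(f-f_{B_r})^2d\mu_\Theta\lesssim\delta^{-1}T(L)\,\cE(f)
\end{equation}
for bounded $f$, and such functions are dense in $L^2(\mu_\Theta)$. Together with the
first part of Lemma~\ref{lem:drift}, applied to $\P_\Theta$, this proves the bound on
$\trel(\P_\Theta)$. The second part of that lemma then gives \eqref{eq:main2}.

To bound the mixing time, fix $F\subset\Theta$ with $\mu_\Theta(F)\ge1/2$. We check the
hypotheses of Lemma~\ref{lem:small} for each $A_i$. If $x\in A_i$ and
$y\in K_i\cap B_1(x_i)$, then $\|x-y\|\le2$, and
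$p_\Theta(y)/p_\Theta(x)\ge1/(2\kappa)$ by \eqref{eq:cap}. So
$\P_\Theta(x,\cdot)\ge\ell_i\nu_i$ on $A_i$, where $\nu_i$ is uniform on
$K_i\cap B_1(x_i)$ and
\[
\ell_i^{-1}=\frac{2^{d+1}\kappa}{\delta\,|K_i\cap B_1(x_i)|}
\lesssim\delta^{-1}\rho_{K_i}(x_i)\le\delta^{-1}\Gamma_i .
\]

Let $f$ be bounded and vanish on $F$. Restricting the integral in \eqref{eq:global} to
$F$ gives
\[
f_{B_r}^2\lesssim\delta^{-1}T(L)\,\cE(f).
\]
Let $G_D=\bigcup_{i\in I_D}A_i\subset B_{2D}$. By Lemmas~\ref{lem:cells} and
\ref{lem:anchor},
\[
\mu_\Theta(G_D)(f_{S_D}-f_{B_r})^2
\le2\int_{G_D}(f-f_{S_D})^2d\mu_\Theta+2\int_{B_{2D}}(f-f_{B_r})^2d\mu_\Theta
\lesssim\delta^{-1}T(D)\,\cE(f).
\]
For $i\in I_D$, write $f=(f-f_{S_D})+(f_{S_D}-f_{B_r})+f_{B_r}$. The last two displays
and \eqref{eq:cell} give $\int_{A_i}f^2d\mu_\Theta\le\Lambda_i\cE(f)$ with
\[
\Lambda_i\lesssim\delta^{-1}\Big(\Gamma_i
+\frac{\mu_\Theta(A_i)}{\mu_\Theta(G_D)}\,T(D)+\mu_\Theta(A_i)\,T(L)\Big),
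\]
where $0/0=0$. The sets $A_i$ partition $\Theta$. So by Lemmas~\ref{lem:small} and
\ref{lem:cells}, for every $x\in\Theta$,
\[
\E_xH_F\le2\sum_{i=1}^n(\ell_i^{-1}+\Lambda_i)
\lesssim\delta^{-1}\Big(\sum_{D<2L}T(D)+T(L)\Big)\lesssim\delta^{-1}T(L).
\]
Lemma~\ref{lem:hit} now gives $\tau(\P_\Theta)\lesssim\delta^{-1}T$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We return to the original units. If $\tau=\tau(\P)<\infty$, the operator
$f\mapsto\P^\tau f-\mu(f)$ has norm at most $1/2$ on $L^\infty(\mu)$. By symmetry it has
norm at most $1/2$ on $L^1(\mu)$, and by interpolation on $L^2(\mu)$. So
$1-\tau/\trel\le(1-1/\trel)^\tau\le1/2$, which gives $\trel\le2\tau$. It remains to
apply $\trel\ge\Var_\mu f/\cE(f)$ to suitable functions.

First take $f=\1_{B_r}$. Since $1/2\le\mu(B_r)\le9/16$, its variance is at least $1/5$.
By \eqref{eq:form}, $\cE(f)\le|B_r|/(2|B_L|)$. So $\trel\ge\frac25(L/r)^d$ in every
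dimension. For $d\ge3$ this is enough, because $(L/r)^d\ge\psi_d(L/\eps)$.

For $d=1$, also take $f(x)=x$. Its variance is at least $L^2/6$, and
$\cE(f)\le c_0\eps^2/2$. So $\trel\ge\psi_1(L/\eps)/(3c_0)$.

For $d=2$, also take $f(x)=\log(1\vee\|x\|/\eps)$. It vanishes on a set of mass at least
$1/2$, and is at least $\log(L/(2\eps))$ on a set of mass $3/8$. So its variance is at
least $\frac3{16}\log^2(L/(2\eps))$. If $\|x\|\le\|y\|\le L$ and $f(x)\ne f(y)$, then
$p(y)=1/(2|B_L|)$ and $|f(x)-f(y)|\le\|x-y\|/(\eps\vee\|x\|)$. Hence
\[
\cE(f)\le\frac1{2|B_L|}\int_{B_L}\frac{c_0\eps^2}{(\eps\vee\|x\|)^2}\,dx
=\frac{c_0\eps^2}{2L^2}\big(1+2\log(L/\eps)\big).
\]
So $\trel\gtrsim\psi_2(L/\eps)/c_0$, which completes the proof. \qed

\end{document}
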